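\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Geometric scaling and the dimension of a $0/1$-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric scaling maximizes a linear function over a $0/1$-polytope $P\subset\mathbb R^n$ using a number of augmentations that is polynomial in $n$. We show that $n$ cannot be replaced by the dimension $d$ of $P$ in this statement. The maximum-ratio variant can require $2^{\Omega(\sqrt d)}$ augmentations on an order polytope with $O(d)$ facets whose coordinates have been repeated, with $n=2^{O(d)}$. Conversely, this variant never performs more than $d^{O(\sqrt d)}$ augmentations, whatever $n$ and the objective are. When $d\le n\le 2^d$, its worst case is $\exp\Theta(\sqrt{\ln n\ln d})$. In contrast, for every scaling factor in $(1,2]$, the feasibility based variant can perform $2^{d-1}$ augmentations once $n$ is large enough.
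\end{abstract}
\maketitle

\section{Introduction}

The size of a $0/1$-polytope can be measured by the number $n$ of its coordinates or by its dimension $d$, which may be exponentially smaller. Its geometry is governed by $d$. It has at most $2^d$ vertices, and its diameter is at most $d$ by a theorem of Naddef~\cite{Naddef}. Some algorithms are governed by $d$ as well: Black, De Loera, Kafer, and Sanit\`a~\cite{BDKS} give a pivot rule that reaches an optimal vertex along at most $d$ edges. For the rule that follows steepest edges in the $1$-norm, the polynomial bound of De Loera, Kafer, and Sanit\`a~\cite{DKS} depends on $n$.

We study this distinction for geometric scaling, a method due to Schulz and Weismantel~\cite{SW} and developed by Le Bodic, Pavelka, Pfetsch, and Pokutta~\cite{LPPP}. In order to maximize $c\cdot x$ over a $0/1$-polytope $P\subset\mathbb R^n$, the method moves from a vertex $\tilde x$ to a vertex $x$ whose \emph{ratio}
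$$
\frac{c\cdot(x-\tilde x)}{\|x-\tilde x\|_1}
$$
exceeds a threshold. When there is no such vertex, it divides the threshold by a factor $\alpha$. The \emph{maximum-ratio augmentation} (MRA) variant picks a vertex of largest ratio, while the \emph{feasibility based} variant may pick any vertex above the threshold.

Deza, Pokutta, and Pournin~\cite{DPP} gave the first worst-case instances. On a simplex, MRA needs as many augmentations as the dimension, and so does the feasibility based variant when $\alpha\le4/3$. Deza and Pokutta~\cite{DP} recently raised the lower bound for MRA to $n^{3/2}/128$. They also proved that both variants, with $\alpha=2$, perform $O(n^2\ln n)$ augmentations. In terms of $d$ alone, the best bounds that we are aware of for MRA are the resulting $\Omega(d^{3/2})$ and the trivial $2^d-1$.

Throughout, $2\le d\le n$. Let $A(n,d)$ be the largest number of augmentations that MRA can perform on a $0/1$-polytope of dimension at most $d$ in $\mathbb R^n$, over all objectives and initial vertices. Let $A(d)$ be the maximum of $A(n,d)$ over $n$. We prove that $A(d)$ is neither polynomial nor exponential.

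\begin{thm}\label{thm:d}
We have
$$
\exp\Omega\bigl(\sqrt{d\ln d}\bigr)\le A(d)\le\exp O\bigl(\sqrt d\,\ln d\bigr).
$$
Moreover, MRA can require $2^{\Omega(\sqrt d)}$ augmentations, however ties are broken, on a polytope obtained by repeating the coordinates of an order polytope of dimension at most $d$ with $O(d)$ facets.
\end{thm}

A factor $\sqrt{\ln d}$ separates the two exponents, and we do not close that gap. It disappears when there are at most $2^d$ coordinates.

\begin{thm}\label{thm:nd}
If $n\le2^d$, then $\ln A(n,d)=\Theta(\sqrt{\ln n\ln d})$. If $n$ and $d$ grow in such a way that
\begin{equation}\label{eq:regime}
\frac{\ln n}{\ln d}\to\infty\quad\text{and}\quad\ln n=d^{o(1)},
\end{equation}
then $\ln A(n,d)=(1+o(1))\sqrt{2\ln n\ln d}$.
\end{thm}

These results do not improve the bounds of~\cite{DP} in terms of $n$ alone, and those bounds force $n$ to be superpolynomial in $d$ in our examples. However, repeating a coordinate has the same effect on ratios as changing its unit. Theorem~\ref{thm:d} therefore also yields linear programs of size polynomial in $d$, totally unimodular up to a rescaling of the variables, on which steepest-edge paths have length $2^{\Omega(\sqrt d)}$ (Corollary~\ref{cor:edges}). For general polytopes, Black~\cite{Black} constructs steepest-edge paths of exponential length in every norm.

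Our last result concerns the tradeoff between the factor $\alpha$ and the accuracy of the oracle, which was introduced in~\cite{DPP}. Define $A_\alpha(n,d)$ like $A(n,d)$, for the worst execution of the feasibility based variant with factor $\alpha$.

\begin{thm}\label{thm:alpha}
If $1<\alpha\le2$, then $A_\alpha(n,d)\ge\min\{2^{d-1},(\alpha-1)n/8\}$. Under \eqref{eq:regime}, and uniformly for $\alpha$ in $(1,2]$,
$$
A_\alpha(n,d)=\Bigl((\alpha-1)n+e^{\sqrt{2\ln n\ln d}}\Bigr)^{1+o(1)}.
$$
\end{thm}

Under \eqref{eq:regime}, MRA thus performs $n^{o(1)}$ augmentations, and the feasibility based variant has the same guarantee only when $\alpha-1\le n^{-1+o(1)}$.

The method is described in Section~\ref{sec:gs}. We construct the instances on order polytopes in Section~\ref{sec:order}, and instances that use fewer coordinates in Section~\ref{sec:counter}. The upper bounds are proved in Section~\ref{sec:upper}, and the tradeoff in Section~\ref{sec:alpha}.

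\section{Geometric scaling}\label{sec:gs}

We follow the setup of~\cite{DPP}. The input consists of a $0/1$-polytope $P\subset\mathbb R^n$ with vertex set $v(P)$, a vector $c\in\mathbb Z^n$, an initial vertex $\tilde x$, and an initial threshold $\mu>\|c\|_\infty$. A factor $\alpha\in(1,2]$ is fixed, the usual choice being $2$. Write
$$
\mathcal S_P(\mu,\tilde x)=\bigl\{x\in v(P):c\cdot(x-\tilde x)>\mu\|x-\tilde x\|_1\bigr\}.
$$
If this set is empty, a \emph{halving step} replaces $\mu$ by $\mu/\alpha$. Otherwise, an \emph{augmentation} replaces $\tilde x$ by a point of the set, chosen by an oracle. The method stops when $\mu<1/n$. A \emph{scaling phase} is a maximal nonempty series of augmentations that use the same $\mu$. The first step is always a halving step, so every scaling phase is immediately preceded and followed by one.

\begin{rem}\label{rem:mra}
Multiplying $c$ by $2n$ does not change which vertices have the largest ratio, and makes every positive ratio at least $2$. The stopping rule can then be ignored, and MRA moves to a vertex of largest ratio until it reaches an optimum. These moves are also available to the feasibility based variant. Hence $A_\alpha(n,d)\ge A(n,d)$, as observed in~\cite{DP} for $\alpha=2$.
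\end{rem}

\begin{rem}\label{rem:weights}
Let $Q$ be a $0/1$-polytope, and repeat its $i$th coordinate $w_i$ times, where $w_i$ is a positive integer. The result is a $0/1$-polytope affinely isomorphic to $Q$. An objective on $Q$ is carried over by putting each coefficient on one of the copies. Geometric scaling on the new polytope is geometric scaling on $Q$ with the norm $\sum_iw_i|x_i|$. We call $w_i$ the \emph{weight} of the coordinate.
\end{rem}

The \emph{order polytope} of a finite poset is defined by the inequalities $0\le x_p\le1$, and $x_p\le x_q$ whenever $p\le q$. Its vertices are the $0/1$ solutions of this system~\cite{Stanley}. The simplex used in~\cite{DPP} is the order polytope of a chain, and it shows that $A(n,d)\ge d$.

\section{Worst-case instances on order polytopes}\label{sec:order}

We first show that MRA on a weighted order polytope can simulate a system of binary variables $y_1,\ldots,y_m$, which we call \emph{switches}. Each switch $y_j$ has its own circuit $\Gamma_j$, with inputs $y_1,\ldots,y_{j-1}$, made of binary \textsc{and} and \textsc{or} gates without negations. It also has a \emph{field}
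$$
\varphi_j(y)=\kappa_j+\sum_r\lambda_{j,r}f_{j,r}(y),
$$
where $\kappa_j$ is an integer, the $\lambda_{j,r}$ are positive integers, and the $f_{j,r}$ are the values of distinct gates of $\Gamma_j$. The \emph{slope} of that switch at $y\in\{0,1\}^m$ is
$$
s_j(y)=(1-2y_j)\varphi_j(y).
$$
A sequence $y^0,\ldots,y^T$ is a \emph{schedule} if there are integers $\sigma_1>\cdots>\sigma_T>0$ with the following properties for every $t\geq1$.
\begin{enumerate}
\item[(i)] The vector $y^t$ is obtained from $y^{t-1}$ by flipping one switch, whose slope at $y^{t-1}$ is $\sigma_t$.
\item[(ii)] All the other slopes at $y^{t-1}$, and all the slopes at $y^t$, are less than $\sigma_t$.
\end{enumerate}

The next proof expresses gates by order constraints and rewards, in the manner of the selection problem of Rhys~\cite{Rhys}.

\begin{lem}\label{lem:sim}
Consider a schedule $y^0,\ldots,y^T$. Assume that, for every $j$, the circuit $\Gamma_j$ has at most $N$ gates and $|\kappa_j|+\sum_r\lambda_{j,r}\le\Lambda$. Set
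$$
H=m(2N+1)+2^N(\Lambda+1).
$$
There is an order polytope $Q$ of dimension at most $m(2N+1)$, with at most $4\dim Q$ facets, and there are weights and an integer objective, all bounded by $H^{O(m)}$, for which MRA performs at least $T$ augmentations from some vertex. In each of the first $T$ augmentations, the vertex of largest ratio is unique.
\end{lem}

\begin{proof}
Take a variable in $[0,1]$ for each switch, one for each gate of each circuit, and a variable $p_{j,r}$ for each $f_{j,r}$. Require an \textsc{and} gate to be at most each of its inputs, an \textsc{or} gate to be at least each of its inputs, and $p_{j,r}$ to be at most $y_j$ and at most the gate of $f_{j,r}$. Introduce the switches first, then the gates in topological order, then the $p_{j,r}$. Each new variable is bounded by earlier ones from one side only, so the relations contain no cycle. They define an order polytope $Q$ with the announced dimension and number of facets.

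Let $M=20H^2$. Give the weight $w_j=M^{m+1-j}$ to $y_j$ and the weight $1$ to all other variables. In this proof, $\|\cdot\|$ is the weighted norm. Number the gates of each $\Gamma_j$ in topological order. The objective $c$ has coefficient $w_j\kappa_j$ on $y_j$, coefficient $w_j\lambda_{j,r}$ on $p_{j,r}$, and coefficient
$$
\pm\,w_j2^{N-i}(\Lambda+1)
$$
on the $i$th gate of $\Gamma_j$. The sign is $+$ for an \textsc{and} gate and $-$ for an \textsc{or} gate.

For $y\in\{0,1\}^m$, let $x(y)$ be the vertex with switches $y$ in which every gate has its correct value and $p_{j,r}=y_jf_{j,r}(y)$. Write $F(y)=c\cdot x(y)$. We claim that every other vertex $x$ with switches $y$ satisfies
\begin{equation}\label{eq:canonical}
c\cdot x\le F(y)-M.
\end{equation}
Fix $j$, and compare $x$ with $x(y)$ on $\Gamma_j$ and the $p_{j,r}$. Suppose that the first incorrect gate of $\Gamma_j$ is the $i$th. By the constraints, it is an \textsc{and} gate set to $0$ or an \textsc{or} gate set to $1$, which loses $w_j2^{N-i}(\Lambda+1)$. The later gates and the $p_{j,r}$ recover at most $w_j(2^{N-i}-1)(\Lambda+1)+w_j\Lambda$, for a net loss of at least $w_j$. If all the gates of $\Gamma_j$ are correct, an incorrect $p_{j,r}$ is $0$ instead of $1$, and also loses at least $w_j$. As $w_j\ge M$, this proves \eqref{eq:canonical}.

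Observe that $F(y)=\sum_jw_j\bigl(y_j\varphi_j(y)+\psi_j(y)\bigr)$, where $\psi_j$ depends only on $y_1,\ldots,y_{j-1}$ and $|y_j\varphi_j+\psi_j|\le H$. Hence, if $y$ and $y'$ first differ at index $i$, then
\begin{equation}\label{eq:first}
|F(y')-F(y)-w_is_i(y)|\le2H\sum_{k>i}w_k\le\frac{4H}Mw_i.
\end{equation}

Now fix $t$, write $x^t=x(y^t)$, and let $y_j$ be the switch flipped between $y^{t-1}$ and $y^t$. Let $\ell$ be the length of the move from $x^{t-1}$ to $x^t$ and $\rho$ its ratio. We have $w_j\le\ell\le w_j+H$ and $\sigma_t\le H$. By \eqref{eq:first},
$$
|\rho-\sigma_t|\le5H^2/M=1/4.
$$
In particular $0<\rho\le2H$, so $\rho\ell\le\rho w_j+2H^2$. Moreover, if $y$ and $y'$ first differ at an index $i$ such that $s_i(y)\le\sigma_t-1$, then \eqref{eq:first} gives
\begin{equation}\label{eq:low}
F(y')-F(y)\le(\rho-1/2)w_i.
\end{equation}

Let $x$ be a vertex other than $x^{t-1}$ and $x^t$, with switches $y$, and let $G=c\cdot(x-x^{t-1})$. It remains to prove that $G<\rho\|x-x^{t-1}\|$. Recall that $c\cdot x\le F(y)$. There are four cases.

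If $y=y^{t-1}$, then $G<0$ by \eqref{eq:canonical}.

If $y$ first differs from $y^{t-1}$ at an index $i\ne j$, then $\|x-x^{t-1}\|\ge w_i$, while $G<\rho w_i$ by (ii) and \eqref{eq:low}.

If $y=y^t$, then $\|x-x^{t-1}\|\ge w_j$, while $G\le\rho\ell-M<\rho w_j$ by \eqref{eq:canonical}.

Otherwise, $y$ first differs from $y^t$ at an index $i>j$. Then $\|x-x^{t-1}\|\ge w_j+w_i$. Applying (ii) and \eqref{eq:low} at $y^t$ yields
$$
G\le\rho\ell+(\rho-1/2)w_i\le\rho(w_j+w_i)+2H^2-M/2<\rho(w_j+w_i),
$$
which completes the proof.
\end{proof}

We now build a long schedule. Since negations are unavailable, each bit is stored along with its complement, as is usual for monotone circuits~\cite{Goldschlager}. The two cannot be flipped simultaneously, so the intermediate states have to be checked too.

\begin{lem}\label{lem:schedule}
For every $h\ge1$, there is a schedule with $m=4h$, $N=O(h)$, $\Lambda=O(3^h)$, and $T=4(2^h-1)$.
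\end{lem}

\begin{proof}
For $1\le i\le h$, \emph{level} $i$ consists of four switches $a_i,a_i',b_i,b_i'$. The switches are ordered by increasing level. Let $g_0=1$, $g_0'=0$, and
$$
g_i=(a_i\wedge b_i')\vee(a_i'\wedge b_i),\qquad g_i'=(a_i\wedge b_i)\vee(a_i'\wedge b_i').
$$
Level $i$ is \emph{at rest} if $a_i'=1-a_i$ and $b_i'=1-b_i$. In that case, $g_i$ is the exclusive or of $a_i$ and $b_i$, and $g_i'=1-g_i$. To \emph{swap} the pair $(a_i,a_i')$ or $(b_i,b_i')$ is to turn off the switch that is on, and then to turn on the other. Between these two flips, $g_i=g_i'=0$. A swap at level $i$ therefore changes each of $g_i$ and $g_i'$ exactly once.

Start from $a_i=b_i=0$ and $a_i'=b_i'=1$ for all $i$. The flips are those of $\mathrm{Run}(1)$, where $\mathrm{Run}(h+1)$ does nothing and $\mathrm{Run}(i)$ is the procedure
$$
\text{swap }(a_i,a_i');\quad\mathrm{Run}(i+1);\quad\text{swap }(b_i,b_i');\quad\mathrm{Run}(i+1).
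$$
There are $4(2^h-1)$ flips. Let $W_i=3^{h+1-i}$. In a call of $\mathrm{Run}(i)$, the number $\beta=\sum_{k=1}^{i-1}W_kg_k$ is constant. Label the four flips of that call at level $i$, in order, by
$$
\beta+2W_i,\quad\beta+2W_i-1,\quad\beta+W_i,\quad\beta+W_i-1.
$$
We have $g_i=1$ during the first recursive call and $g_i=0$ during the second. Since $2W_{i+1}<W_i-1$ when $i<h$, it follows by downward induction on $i$ that all the labels in the call are strictly decreasing and lie in $(\beta,\beta+2W_i]$. The labels in $\mathrm{Run}(1)$ will be $\sigma_1,\ldots,\sigma_T$.

The \emph{target} of $a_i$ and $b_i$ is $g_{i-1}$, and that of $a_i'$ and $b_i'$ is $g_{i-1}'$. Initially, the switches of level $1$ differ from their targets and all other switches agree with theirs. For $i\ge2$, the targets of level $i$ change only during a swap at level $i-1$, once each. That swap is followed by $\mathrm{Run}(i)$, which flips each switch of level $i$ once. Two facts follow. First, every flip brings a switch into agreement with its target. Second, while a switch of level $i$ differs from its target, the levels $1$ to $i-2$ are at rest and do not change.

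Consider a switch of level $i$ with target $\tau$. The direction of one of its flips determines the value of $g_{i-1}$, and whether the flip is the first or the second of its swap. Hence there are positive integers $C^+$ and $C^-$, both $O(3^h)$, such that the label of the flip is
$$
C^\pm+\sum_{k=1}^{i-2}W_kg_k,
$$
with $C^+$ when the switch is turned on and $C^-$ when it is turned off. Give the switch the field
\begin{align*}
\varphi&=\tau\Bigl(C^++\sum_{k=1}^{i-2}W_kg_k\Bigr)-(1-\tau)\Bigl(C^-+\sum_{k=1}^{i-2}W_k(1-g_k')\Bigr)\\
&=-C^-+(C^++C^-)\tau+\sum_{k=1}^{i-2}W_k\bigl((\tau\wedge g_k)+(\tau\vee g_k')-1\bigr).
\end{align*}
The second expression has the required form, with $O(h)$ gates that read only earlier levels. It is a constant when $i=1$.

By the first expression, the slope of the switch is negative whenever the switch agrees with its target. When it does not, the second fact above shows that its slope is the label of its next flip. As the labels are positive and strictly decreasing, (i) and (ii) hold.
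\end{proof}

\begin{thm}\label{thm:order}
For every large $d$, there is an order polytope of dimension at most $d$ with $O(d)$ facets, along with weights and an integer objective bounded by $2^{O(d)}$, on which MRA requires $2^{\Omega(\sqrt d)}$ augmentations from some vertex. In each of these augmentations, the vertex of largest ratio is unique.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sim} to the schedule of Lemma~\ref{lem:schedule}. The dimension is $O(h^2)$, and $H^{O(m)}=2^{O(h^2)}$. Take $h=\lfloor\gamma\sqrt d\rfloor$ for a small constant $\gamma>0$.
\end{proof}

\section{Worst-case instances with fewer coordinates}\label{sec:counter}

With arbitrary $0/1$-polytopes, the recursion can branch more often and the weights can be chosen more economically. As in the construction of Deza and Pokutta~\cite{DP}, some coordinates carry the objective, while others have zero cost and control the distances.

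Fix integers $b\ge2$ and $h\ge1$. For $0\le t<b^h$, let $t_1,\ldots,t_h$ be the digits of $t$ in base $b$, the most significant first. When $t\ge1$, its \emph{level} $k(t)$ is the position of its last nonzero digit. We define a $0/1$ point $x^t$ with two kinds of coordinates.

The \emph{register} coordinates are the binary digits of the numbers $t_i$ and $t_it_j$, where $1\le i\le j\le h$. There are $R\le6h^2\log_2b$ of them, each of weight $1$.

The \emph{clock} coordinates are indexed by the pairs $(k,r)$ with $1\le k\le h$ and $1\le r<b$. They vanish in $x^0$. Exactly one of them changes from $x^{t-1}$ to $x^t$, namely $(k,t_k)$ where $k=k(t)$. The coordinate $(k,r)$ has weight $w_k$, where
$$
Z=hb^h,\qquad w_h=7ZbR,\qquad w_k=4hb^{k+2}w_{k+1}\quad(1\le k<h).
$$

Let $P$ be the convex hull of the points $x^t$, with coordinates repeated according to their weights. Its dimension and its number $n$ of coordinates satisfy
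\begin{equation}\label{eq:size}
\dim P\le hb+6h^2\log_2b,\qquad\ln n\le\frac{h^2}2\ln b+O\bigl(h\ln(bh)\bigr).
\end{equation}
Finally, set
$$
\rho_t=Z-\sum_{k=1}^hb^{h-k}\Bigl\lfloor\frac t{b^{h-k}}\Bigr\rfloor,\qquad f(t)=\sum_{u=1}^t\rho_uw_{k(u)}.
$$
Note that $0<\rho_t\le Z$ and that $\rho_{t-1}-\rho_t\ge b^{h-k(t)}$.

\begin{lem}\label{lem:quadratic}
There is an integer vector $c$ such that $c\cdot x^t=2f(t)$ for all $t$.
\end{lem}

\begin{proof}
The number $\rho_u$ is an affine function of the digits of $u$ with integer coefficients. Fix $k$ and $1\le r<b$. Consider the $b^{h-k}$ integers $u$ that satisfy, in base $b$,
$$
(t_1,\ldots,t_{k-1},r-1,0,\ldots,0)<u\le(t_1,\ldots,t_{k-1},r,0,\ldots,0).
$$
Their levels and their last $h-k$ digits do not depend on $t_1,\ldots,t_{k-1},r$. The sum of $\rho_uw_{k(u)}$ over these integers is thus an affine function of $t_1,\ldots,t_{k-1},r$ with integer coefficients. Summing over $1\le r\le t_k$, and then over $k$, gives $f(t)$. Therefore $2f(t)$ is an integer combination of the numbers $t_i$ and $t_it_j$, and hence of the register coordinates.
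\end{proof}

\begin{lem}\label{lem:visit}
With this objective and starting from $x^0$, MRA visits all the $b^h$ vertices of $P$. In each augmentation, the vertex of largest ratio is unique.
\end{lem}

\begin{proof}
We compute ratios with respect to $c/2$. Since $f$ is increasing, it suffices to prove that, from $x^{s-1}$, the ratio of $x^s$ is greater than that of $x^t$ whenever $t>s$.

Let $k$ be the smallest level among $s+1,\ldots,t$. The integers $s,\ldots,t$ share their first $k-1$ digits. Hence at most $b^{i-k+1}$ of them have level $i$, for each $i\ge k$. If two of them change the same clock coordinate $(i,r)$, then they differ in their first $i-1$ digits, so $i>k$.

Write $w=w_{k(s)}$ and $L=\sum_{u=s}^tw_{k(u)}$. Let $D$ be the contribution of the clock coordinates to $\|x^t-x^{s-1}\|_1$. With the convention that $w_{h+1}=0$, we have $w_i\ge2bw_{i+1}$ for all $i$, and the above observations give
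$$
L-2b^2w_{k+1}\le D\le L\le w+2bw_k.
$$
Some $u$ with $s<u\le t$ has level $k$, and it satisfies $\rho_u\le\rho_s-b^{h-k}$. As $2Zb^2w_{k+1}\le b^{h-k}w_k/2$, it follows that
$$
f(t)-f(s-1)\le\rho_sL-b^{h-k}w_k\le\rho_sD-\frac{w_k}2.
$$
The ratio $\rho$ of the move from $x^{s-1}$ to $x^s$ is at least $\rho_sw/(w+R)$, and so at least $\rho_s-ZR/w$. Moreover, $D/w\le1+2bw_k/w_h\le3bw_k/w_h$. Consequently,
$$
\rho\,\|x^t-x^{s-1}\|_1\ge\rho D\ge\rho_sD-\frac{3w_k}7>f(t)-f(s-1),
$$
as required.
\end{proof}

\begin{thm}\label{thm:lower}
If $n\le2^d$, then $\ln A(n,d)=\Omega(\sqrt{\ln n\ln d})$. Under \eqref{eq:regime}, $\ln A(n,d)\ge(1-o(1))\sqrt{2\ln n\ln d}$.
\end{thm}

\begin{proof}
Zero coordinates can be appended freely. By Lemma~\ref{lem:visit}, $A(n,d)\ge b^h-1$ whenever the two bounds in \eqref{eq:size} are at most $d$ and $\ln n$, respectively.

For the first statement, take $b=\lfloor\sqrt d\rfloor$ and $h=\lfloor\gamma\sqrt{\ln n/\ln d}\rfloor$, where $\gamma>0$ is a small constant. If $h<2$ or $b<2$, the statement follows from $A(n,d)\ge d$. Otherwise, since $\ln n\le d$, the two bounds are $O(\gamma d)$ and $O(\gamma^2\ln n)$, which suffices.

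For the second statement, fix $0<\eta<1$, and take $b=\lfloor d/\ln n\rfloor=d^{1-o(1)}$ and $h=\lfloor(1-\eta)\sqrt{2\ln n/\ln d}\rfloor$. The first bound is $o(d)$ and the second is at most $((1-\eta)^2+o(1))\ln n$. Finally, $h\ln b=(1-\eta-o(1))\sqrt{2\ln n\ln d}$, and $\eta$ is arbitrary.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Let $P\subset\mathbb R^n$ be a $0/1$-polytope of dimension at most $d$. Given distinct vertices $x^0,\ldots,x^T$, we call $v_t=x^t-x^{t-1}$ a \emph{step}, $\|v_t\|_1$ its \emph{length}, and $r_t=c\cdot v_t/\|v_t\|_1$ its ratio. The sequence is \emph{steep} if, for every $t\geq 1$, $r_t$ is positive and $\mathcal S_P(r_t,x^t)$ is empty. In that case, $r_1\ge\cdots\ge r_T$.

The sequences produced by MRA are steep. Indeed, by the triangle inequality (compare~\cite[Section~6]{DPP}), every vertex $x$ satisfies
$$
c\cdot(x-x^t)\le r_t\|x-x^{t-1}\|_1-r_t\|v_t\|_1\le r_t\|x-x^t\|_1.
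$$

Consider an interval $I=\{v_s,\ldots,v_t\}$ of consecutive steps. Let $L(I)$ be the sum of their lengths, and let $D(I)=\|x^t-x^{s-1}\|_1$. When $s\ge2$, write $\delta(I)=\ln(r_{s-1}/r_t)$. A step is \emph{private} in $I$ if it changes a coordinate that no other step of $I$ changes. The following lemma is a quantitative form of the known fact that steepest descent makes few steps of equal steepness~\cite{BV,DHL}.

\begin{lem}\label{lem:private}
At most $d$ steps are private in $I$, and the other steps of $I$ have total length at most $2(L(I)-D(I))$. If the sequence is steep and $s\ge2$, that total is at most $2\delta(I)L(I)$.
\end{lem}

\begin{proof}
The private steps are linearly independent, so there are at most $d$ of them. The other steps only change coordinates that change at least twice in $I$. A coordinate that changes $m\ge2$ times contributes $m$ to $L(I)$ and at least $m/2$ to $L(I)-D(I)$. This proves the first statement. In a steep sequence,
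\begin{equation}\label{eq:window}
r_tL(I)\le c\cdot(x^t-x^{s-1})\le r_{s-1}D(I).
\end{equation}
Hence $D(I)\ge e^{-\delta(I)}L(I)\ge(1-\delta(I))L(I)$.
\end{proof}

All steps lie in a linear space of dimension at most $d$, whose vectors are determined by a suitable set of at most $d$ coordinates. As a consequence,
\begin{equation}\label{eq:count}
\text{there are at most $(2k+1)^d$ distinct sums of at most $k$ steps.}
\end{equation}
A \emph{scale} is an interval $[\lambda,2\lambda)$, where $\lambda$ is an integer power of $2$. The next lemma is a variant of a lemma of Goemans on geometric sequences of signed sums; see~\cite{Radzik}.

\begin{lem}\label{lem:scales}
In a steep sequence, the lengths of the steps meet $O(d\ln d)$ scales, and their ratios meet $O(d^3)$ scales.
\end{lem}

\begin{proof}
Let $\nu$ be a seminorm that is positive on the steps, and suppose that its values on them meet $q$ scales. Using every other scale, pick $k\ge q/2$ steps such that the value of $\nu$ more than doubles from each to the next. Their $2^k$ subset sums are distinct by the triangle inequality. By \eqref{eq:count}, $2^k\le(2k+1)^d$, so $q=O(d\ln d)$. Apply this to $\|v\|_1$ and to $|c\cdot v|$. The scales of these two numbers leave two possibilities for the scale of their quotient.
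\end{proof}

In a steep sequence, the steps whose ratio lies in a given scale form an interval. We call \emph{block} what remains of that interval once its first step is removed. By Lemma~\ref{lem:scales}, there are $O(d^3)$ blocks, and they contain all but $O(d^3)$ of the steps. Each nonempty block $I$ satisfies $\delta(I)\le\ln2$ and, by \eqref{eq:window}, $L(I)\le2n$.

\begin{thm}\label{thm:uppernd}
A steep sequence has at most
$$
(d\ln n)^{O(1)}\exp\sqrt{2\ln n\,\ln(d+1)}
$$
steps.
\end{thm}

\begin{proof}
It suffices to bound the size of a block $I=\{v_s,\ldots,v_t\}$. Write $B=d+1$ and $p(u)=\ln(r_{s-1}/r_u)$. On $s-1\le u\le t$, the function $p$ is nondecreasing with values in $[0,1)$. We delete the steps of $I$ in rounds $k=1,2,\ldots$

In round $k$, first delete the steps $v_u$ such that $\lfloor B^kp(u)\rfloor\ne\lfloor B^kp(u-1)\rfloor$. There are at most $B^k$ of them. Every maximal interval $J$ of surviving steps now satisfies $\delta(J)\le B^{-k}$. Then delete from each such $J$ the steps that are private in it. By Lemma~\ref{lem:private}, the round multiplies the total length of the surviving steps by at most $2B^{-k}$. After $k$ rounds, that length is at most
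$$
2^{k+1}nB^{-k(k+1)/2}\le nB^{-(k+1)(k-2)/2}.
$$
When $k=\lceil\sqrt{2\log_Bn}\rceil+2$, this is less than $1$ and no step survives.

Let $N_k-1$ be the number of steps deleted in the first $k$ rounds. Deleting $N-1$ steps from $I$ leaves at most $N$ intervals, each with at most $d$ private steps. Hence $N_0=1$ and $N_k\le B(N_{k-1}+B^k)$. By induction, $N_k\le(kB+1)B^k$, which gives the bound for the above value of $k$.
\end{proof}

Theorem~\ref{thm:nd} follows from Theorems~\ref{thm:lower} and~\ref{thm:uppernd}.

In order to remove the dependence on $n$, we show that many short steps force many longer steps that are far from each other. Fix a nonempty block $I$, and rescale $c$ by a positive real number so that the ratios in $I$ belong to $[1,2)$. Consider the norm
$$
\nu(v)=|c\cdot v|+2\|v\|_1.
$$
A step of $I$ with length in $[\lambda,2\lambda)$ satisfies $\nu(v)<8\lambda$. Let $q=O(d\ln d)$ be the number of scales met by the lengths of the steps, and let $K=514\,d(d+1)q$.

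\begin{lem}\label{lem:climb}
Let $U$ be a set of at least $K$ steps of $I$ with lengths in a scale $[\lambda,2\lambda)$. There is a set $U'$ of at least $|U|/K$ steps of $I$, with lengths in a common scale, such that $\nu(v-v')\ge32\lambda$ for any two steps $v$ and $v'$ of $U'$.
\end{lem}

\begin{proof}
Choose $\lfloor|U|/(d+1)\rfloor$ disjoint subintervals of $I$, each containing $d+1$ steps of $U$. Their values of $\delta$ sum to at most $\ln2$, so at most two of these values exceed $1/4$. Discard the corresponding intervals. At least $|U|/(2d+2)$ intervals remain.

Let $J$ be one of them and $v_J$ its longest step. By Lemma~\ref{lem:private}, the private steps of $J$ account for at least half of $L(J)$, so $L(J)\le2d\|v_J\|_1$. By the same lemma, some step of $U\cap J$ is not private in $J$. Therefore
$$
\lambda\le2\delta(J)L(J)\le4d\,\delta(J)\|v_J\|_1.
$$
For some scale $[\lambda',2\lambda')$, at least a fraction $1/q$ of the remaining intervals have $\|v_J\|_1$ in that scale. List these intervals in order, and note that each satisfies $\delta(J)\ge\lambda/(8d\lambda')$. Let $U'$ consist of the steps $v_J$ for the first listed interval and for every $257d$-th one after it. Then $|U'|\ge|U|/K$.

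Let $v$ and $v'$ be two steps of $U'$, in this order, with ratios $r$ and $r'$. At least $256d$ listed intervals lie between them. Since $r'\ge1$,
$$
r-r'\ge\ln\frac r{r'}\ge\frac{32\lambda}{\lambda'}.
$$
It follows that
$$
32\lambda\le(r-r')\|v\|_1=c\cdot(v-v')+r'(\|v'\|_1-\|v\|_1)\le\nu(v-v'),
$$
which is the desired inequality.
\end{proof}

\begin{thm}\label{thm:upperd}
A steep sequence has at most $d^{O(\sqrt d)}$ steps.
\end{thm}

\begin{proof}
Again, it suffices to bound the size of a block $I$. Let $U_0$ be a set of at least $|I|/q$ steps of $I$ with lengths in one scale. Let $h$ be the integer such that $K^{h+1}\le|U_0|<K^{h+2}$. As $K=d^{O(1)}$, we only need to prove that $h\le\sqrt{2d}$, and we can assume that $h\ge1$. Since $P$ has at most $2^d$ vertices, $h\le d$.

Apply Lemma~\ref{lem:climb} $h$ times in succession, starting from $U_0$. This gives sets $U_1,\ldots,U_h$ with $|U_k|\ge K^{h+1-k}$. Let $[\lambda_k,2\lambda_k)$ be the scale of the lengths in $U_k$. For $k\ge1$, any two steps $v$ and $v'$ of $U_k$ satisfy
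$$
32\lambda_{k-1}\le\nu(v-v')<16\lambda_k.
$$
In particular, $\lambda_k>2\lambda_{k-1}$.

Consider two different ways of choosing one step from each of $U_1,\ldots,U_h$, and let $k$ be the largest index at which they differ. The two choices in $U_k$ are at $\nu$-distance at least $32\lambda_{k-1}$. The distances at the smaller indices sum to at most $16(\lambda_1+\cdots+\lambda_{k-1})$, which is less than $32\lambda_{k-1}$. The two sums of the chosen steps are therefore different. By \eqref{eq:count},
$$
K^{h(h+1)/2}\le|U_1|\cdots|U_h|\le(2h+1)^d\le K^d,
$$
and $h\le\sqrt{2d}$ follows.
\end{proof}

Theorem~\ref{thm:d} is obtained by combining Theorem~\ref{thm:upperd}, Theorem~\ref{thm:lower} with $n=2^d$, and Theorem~\ref{thm:order}.

The proof of Theorem~\ref{thm:upperd} uses neither the value of $n$ nor the integrality of the lengths. It remains valid for any norm $\sum_iw_i|x_i|$ with positive real weights, when each coordinate is counted with its weight in Lemma~\ref{lem:private}. Such a norm is linear on the cone of feasible directions at a vertex of a $0/1$-polytope, so the largest ratio, when positive, is attained along an edge~\cite{DKS}. Steepest-edge paths are therefore MRA sequences, and the two coincide when the vertex of largest ratio is unique. Multiplying each variable by its weight gives the following.

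\begin{cor}\label{cor:edges}
On the image of a $d$-dimensional $0/1$-polytope under a positive diagonal matrix, every improving path that follows steepest edges in the $1$-norm has at most $d^{O(\sqrt d)}$ edges. Such a path can have $2^{\Omega(\sqrt d)}$ edges, even for an order polytope of dimension at most $d$ with $O(d)$ facets, and for a matrix and an objective whose entries are rational numbers with $O(d)$ bits.
\end{cor}

\section{The tradeoff between the scaling factor and the dimension}\label{sec:alpha}

We return to the feasibility based variant, with $1<\alpha\le2$. An inaccurate oracle can give up a small fraction of the gain of a long move, and then recover it through many short moves. We show that this is essentially the only way in which it can do worse than the bound of Theorem~\ref{thm:uppernd}.

\begin{lem}\label{lem:cube}
We have $A_\alpha(n,d)\ge\min\{2^{d-1},(\alpha-1)n/8\}$.
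\end{lem}

\begin{proof}
We can assume that $(\alpha-1)n\ge4$. Let $h$ be the largest integer such that $h\le d-1$ and $2^{h+2}\le(\alpha-1)n$. It suffices to produce $2^h$ augmentations. Consider the cube with coordinates $y,z_0,\ldots,z_{h-1}$, where $y$ has weight $w=n-h\ge n/2$ and the other coordinates have weight $1$. Take the objective
$$
Gy+\sum_{i=0}^{h-1}(2^{i+1}-1)z_i,\qquad\text{where }G=w+2^{h+1}-2.
$$
Start from $y=0$ and $z=(1,\ldots,1)$. The largest ratio at this vertex is $G/w$, which belongs to $[1,\alpha)$. Choose the initial threshold to be $G/w$ times a large power of $\alpha$. The first scaling phase then has threshold $G/(\alpha w)$, which belongs to $[1/2,1)$.

The move to $y=1$ and $z=0$ has gain and length $w+h$. From there, increment $z$ as a binary counter $2^h-1$ times. An increment that sets $z_i$ and clears $z_0,\ldots,z_{i-1}$ has gain and length $i+1$. All these $2^h$ moves have ratio $1$, so the oracle may choose them.
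\end{proof}

\begin{lem}\label{lem:phases}
In any execution, the initial vertex and the last vertices of the scaling phases form a steep sequence. If there are $\Pi$ scaling phases, the number of augmentations is at most $d\,\Pi+O((\alpha-1)nd^3)$.
\end{lem}

\begin{proof}
Consider a scaling phase with threshold $\mu$ that leads from $x$ to $x'$. Let $L$ be the total length of its augmentations and $D=\|x'-x\|_1$. As $\mathcal S_P(\alpha\mu,x)$ is empty,
$$
\mu D\le\mu L<c\cdot(x'-x)\le\alpha\mu D.
$$
The ratio of $x'-x$ thus exceeds $\mu$. Since $\mathcal S_P(\mu,x')$ is empty, the first statement follows.

The same inequalities give $L-D\le(\alpha-1)D$. By Lemma~\ref{lem:private}, the phase contains at most $d+2(\alpha-1)D$ augmentations. The numbers $D$ are the lengths of the steps of a steep sequence. They sum to $O(nd^3)$, because there are $O(d^3)$ blocks, each of total length at most $2n$, and $O(d^3)$ other steps.
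\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
The first statement is Lemma~\ref{lem:cube}. Under \eqref{eq:regime}, we eventually have $n\le2^d$, so that lemma gives $A_\alpha(n,d)\ge(\alpha-1)n/8$. Together with Remark~\ref{rem:mra} and Theorem~\ref{thm:lower}, this proves the lower bound. The upper bound follows from Lemma~\ref{lem:phases} and Theorem~\ref{thm:uppernd}, since \eqref{eq:regime} implies that $d\to\infty$ and $\ln(d\ln n)=o(\sqrt{\ln n\ln d})$.
\end{proof}

It is proved in~\cite[Section~6]{DPP} that a nonempty set $\mathcal S_P(\mu,\tilde x)$ always contains a point $x$ such that $\mathcal S_P(\mu,x)$ is empty. An oracle that returns such a point ends every scaling phase after one augmentation. By Lemma~\ref{lem:phases} and Theorem~\ref{thm:upperd}, it performs at most $d^{O(\sqrt d)}$ augmentations for every $\alpha$ in $(1,2]$, whereas the worst oracle can perform $2^{d-1}$ when $n$ is large enough.

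\end{document}
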